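# Differentially Private Release of Hierarchical Data with Optimal Error at Every Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the release of non-negative, integer, consistent counts of $n$ users on a tree of depth $T$ and branching factor $b$, under $\rho$-zero-concentrated differential privacy (zCDP). Origin/destination (O/D) tables with a geographic hierarchy are the motivating case. Boninsegna and Silvestri gave a TopDown algorithm whose maximum absolute error at level $\ell$ is $O(\sqrt{\ell^3T\log(b\ell/\beta)/\rho})$ with probability $1-\beta$. We give an algorithm whose error, at all levels simultaneously, is

$$O\left(\frac{\sqrt{\ell\log b}+\sqrt{d\log b}\,\log d+\sqrt{\log(1/\beta)}}{\sqrt\rho}\right),\qquad d=\min\big\{\ell,\ \max\{1,\lceil\log_b(n\sqrt\rho)\rceil\}\big\}.$$

The bound does not depend on $T$, and it improves when the data are sparse. For $\rho\le1$ and $\beta\le1/20$ we prove a matching lower bound, up to the trivial cap $n$. It applies even to mechanisms that release only the first $\ell$ levels. Thus, up to a universal constant, accuracy at fine levels costs nothing at coarse levels.

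## 1 Introduction

An O/D table counts trips between pairs of areas. When the areas are nested, a single table is read at many scales, from flows between regions down to flows between municipalities. Boninsegna and Silvestri [6] showed that these flows form a tree in which every count is the sum of the counts of its children. This paper determines how accurately such a tree can be released under zCDP.

**The Depth of the Hierarchy.** A user affects one count per level. The standard response is to divide the privacy budget among the levels, so that adding finer levels degrades the coarse ones. We ask whether this loss is necessary.

**Sparse Data.** Level $\ell$ has up to $b^\ell$ nodes, but at most $n$ of them are occupied. Most nodes at deep levels are therefore empty, and a tight bound should reflect this.

We look for a mechanism with three properties.

1. (*Privacy*) It satisfies $\rho$-zCDP.
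2. (*Consistency*) Its output is the tree of counts of some dataset of $n$ users.
3. (*Hierarchical accuracy*) Its error bounds $a_1\le\dots\le a_T$ are smaller at coarser levels, and each is as small as possible.

### 1.1 Our Results

We prove the following.

1. A TopDown algorithm, `TiltTDA`, attains the bound in the abstract for all $\ell$ and $\beta$ at once (Theorems 2 and 3).
2. No zCDP mechanism has a non-decreasing sequence of error bounds that beats ours by more than a constant factor at any level (Theorem 4).
3. Integer least squares does not accumulate error down the tree (Lemma 6). This confirms, for exact integer minimization, the expectation in [6] that the Euclidean objective also has a utility guarantee.

**Theorem 1 (Informal version of utility of `TiltTDA`).** *Consider an O/D dataset of $n\ge2$ users, with constant branching factor and privacy budget, and any number of geographic levels. With probability $0.99$, for every $\ell$, all flows between areas of level $\ell$ have error $O(\sqrt\ell+\sqrt d\log d)$, where $d=\min\{\ell,\log_2 n\}$. For general hierarchical trees this is optimal.*

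The table compares the guarantees for constant $b,\rho,\beta$.

| Mechanism | Maximum error at level $\ell$ | At level $T$ |
|---|---|---|
| `InfTDA` [5, 6] | $\sqrt{\ell^3T\log2\ell}$ | $T^2\sqrt{\log T}$ |
| Gaussian mechanisms [12, 14], with a union bound | $\sqrt{\ell T}$ | $T$ |
| `TiltTDA`, any $n$ | $\sqrt\ell\,\log2\ell$ | $\sqrt T\log T$ |
| `TiltTDA`, $\log n\le\ell/\log^2 2\ell$ | $\sqrt\ell$ | $\sqrt T$ |

Reallocating the budget of independent Gaussian noise cannot give these rates. Some level in $(\ell/2,\ell]$ must receive variance $\Omega(\ell)$, and the largest noise on that level is then $\Omega(\ell)$.

### 1.2 Previous Work

**Counting on Trees.** TopDown post-processing was developed for the US Census [1], and its maximum error was analyzed in [5, 6]. Ghazi et al. [12] showed that Gaussian noise has the optimal dependence on $T$ for the root mean squared error of a single node. Lebeda, Pagh and Sejer [14] found the Gaussian mechanism of least maximum variance on complete trees. That variance is $\Theta(T/\rho)$, which gives the second row of the table. Bernardini et al. [4] combine heavy paths [20] with the binary tree mechanism [8, 10]. We use their combination on short segments of the tree.

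**Sparse Hierarchies.** Under pure differential privacy, Dwork et al. [11] obtained interval counts whose error separates the domain size from the number of users. Lebeda and Wu [15] classify heavy nodes optimally, also under pure privacy, by first pruning the tree to a small candidate set. We also prune first. As in PrivTree [21], we exploit the fact that counts decrease along a path while thresholds can increase.

**Non-Gaussian Noise.** Dagan and Kur [9] avoid the union bound with bounded noise whose negative log-density is a steep barrier. Bounded additive noise gives $(\varepsilon,\delta)$-privacy but cannot give zCDP. Repairing such a defect with a rare fallback is the idea behind purification [3, 16], and Zou [22] applies rare perturbations independently to each input coordinate. Our noise combines a barrier with one rare fallback per path. Repeating a mechanism until a test accepts follows [17, 19].

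**Lower Bounds.** Arguments that decode a root-to-leaf path appear in [12] and in recent tight bounds for continual counting [13]; see also [2]. Like [13], we draw a random input and examine the residual against a nearby input. Those bounds concern prefix sums or single nodes and do not give the factor $\log d$ that we need.

### 1.3 Structure of the Paper

Section 2 fixes notation, and Section 3 reduces the deep levels to a small set of nodes. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bound. Two proofs are deferred to Appendix A.

## 2 Preliminaries

Logarithms are natural unless a base is shown. All implicit constants are universal.

### 2.1 Differential Privacy

As in [6], our results are for *bounded* privacy: $n$ is public, and neighboring datasets differ by substituting one user. The proofs also use *unbounded* privacy, where one user is added or removed. In that case $n$ is only a fixed parameter of the algorithm.

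For $t>0$, the Rényi divergence of two densities is $\mathrm D_{1+t}(\mu\|\nu)=\frac1t\log\int\mu^{1+t}\nu^{-t}$.

**Definition 1 (zCDP [7]).** A mechanism $\mathcal M$ is $\rho$-zCDP if $\mathrm D_{1+t}(\mathcal M(D)\|\mathcal M(D'))\le(1+t)\rho$ for all neighbors $D,D'$ and all $t>0$.

**Lemma 1 (Standard properties [7, 18]).**

1. *Rényi divergence is non-decreasing in the order, jointly quasi-convex, and does not increase under post-processing. At a fixed order, divergence bounds add under adaptive composition.*
2. *Gaussians with covariance $\Sigma$ whose means differ by $\xi$ have $\mathrm D_{1+t}=\frac{1+t}2\,\xi^\top\Sigma^{-1}\xi$.*
3. *A $\rho$-zCDP mechanism is $k^2\rho$-zCDP for datasets at distance $k$.*
4. *For $\delta\in(0,1)$ and $\varepsilon=\rho+2\sqrt{\rho\log(1/\delta)}$, $\rho$-zCDP implies $\mathbb E\,\psi(\mathcal M(D))\le e^\varepsilon\,\mathbb E\,\psi(\mathcal M(D'))+\delta$ for neighbors $D,D'$ and every $[0,1]$-valued $\psi$.*

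We also need the following form of conditional sampling, proved in Appendix A.

**Lemma 2 (Conditioning).** *Suppose $\mathcal M$ is $\rho$-zCDP and a set $E$ of outputs has probability at least $1/2$ on every input. Then $\mathcal M$ conditioned on $E$ is $4\rho$-zCDP.*

### 2.2 Non-Negative Hierarchical Tree

The tree is public. Its leaves are at level $T$, and each node has at most $b\ge2$ children. We write $V_\ell$ for level $\ell$ and $\ell(v)$ for the level of $v$. Each of $n\ge1$ users belongs to one leaf, and $q(v)$ counts the users in the subtree of $v$.

A *non-negative hierarchical tree* $\bar q$ assigns non-negative integers to the nodes so that each internal value is the sum of the values of its children. Its error is $\mathrm{err}(v)=\bar q(v)-q(v)$. In the destination tree of [6], flows between areas of geographic level $\ell$ are the counts on $V_{2\ell}$.

Let $h$ be the least positive integer with $b^h\ge n\sqrt\rho$. Define

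$$B=b^h,\qquad d_\ell=\min\{\ell,h\},\qquad \alpha_\ell=\sqrt{\frac{\log b}\rho}\left(\sqrt\ell+\sqrt{d_\ell}\,\log d_\ell\right).$$

The sequence $\alpha_\ell$ is non-decreasing.

## 3 Tree Structure of Sparse Data

The first $h$ levels have fewer than $2B$ nodes, and we will measure all of them. Below level $h$, the procedure `Select` chooses the nodes worth measuring.

**Checkpoints and Windows.** Put $T'=\min\{T,B^2\}$ and $A=20\sqrt{\log B/\rho}$. The *checkpoints* are the levels $ih<T'$ with $i\ge1$. Checkpoint $ih$ uses the *window* $W_j=[2^jA,2^{j+1}A]$, where $j=\lfloor\log_4i\rfloor$. The *score* of a node $v$ on this checkpoint is $q(v)$ clipped to $W_j$, plus independent $\mathcal N(0,4^{j+1}/\rho)$ noise.

**The Selected Forest.** `Select` processes the checkpoints from the top. It tests all nodes of the first checkpoint. At each later checkpoint it tests the descendants of the nodes kept at the previous one. A tested node is *kept* if its score exceeds the midpoint of its window. If more than $B$ nodes of a checkpoint qualify, only the first $B$ in a fixed order are kept.

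The output $S$ consists of the nodes of level at most $T'$ that lie between $1$ and $h$ levels below a kept node. Each level contains at most $B^2$ tested or selected nodes. Hence there are at most $B^4$ tests, and $|S|\le B^4$. If $v\in S$ and $\ell(v)>h+1$, then the parent of $v$ is in $S$.

**Lemma 3 (Selection).** *`Select` is $\rho/2$-zCDP under unbounded privacy. On a dataset of $n$ users, with probability at least $0.99$, every $v\notin S$ with $\ell(v)>h$ has $q(v)\le40\sqrt{\ell(v)\log b/\rho}$.*

*Proof.* Adding a user increases the counts on one path by one. A node of that path with old count $c$ and window $W_j$ changes its clipped count by the length of $[c,c+1]\cap W_j$. Let $\delta_j$ be the largest change among nodes with window $W_j$. We claim that $\sum_j\delta_j\le1$.

This is clear if at most one window has a change. Otherwise, take changed nodes $v,v'$ with windows $j<j'$. Then $v$ is an ancestor of $v'$, and

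$$q(v')\le q(v)<2^{j+1}A\le2^{j'}A<q(v')+1.$$

By integrality $q(v)=q(v')$. So all changed nodes have the same count $c$, and the claim follows because the windows have disjoint interiors.

At most $3\cdot4^j$ checkpoints use $W_j$. For the vector of all scores, the quadratic form in Lemma 1(2) is therefore at most $\sum_j3\cdot4^j\delta_j^2\rho/4^{j+1}\le\rho$. The set $S$ is a post-processing of this vector, which proves privacy.

Whether a node is tested is independent of its own noise. Thus the probability that some test has noise of magnitude at least $2^{j-1}A$ is at most $2B^4e^{-A^2\rho/32}=2B^{-8.5}<0.01$. Suppose this does not happen. Every qualifying node then has count above $A\ge1/\sqrt\rho$, so at most $n\sqrt\rho\le B$ nodes qualify per checkpoint, and all are kept. A tested node of level $ih$ that is not kept has count below

$$2^{j+1}A\le40\sqrt{ih\log b/\rho}.$$

Every $v\notin S$ with $h<\ell(v)\le T'$ has such an ancestor. Finally, if $\ell(v)>T'$, then $q(v)\le n\le B/\sqrt\rho<\sqrt{\ell(v)/\rho}$. ∎

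## 4 The Top Down Algorithm

Concentrated privacy imposes one constraint for each Rényi order, and Gaussian noise uses the same share of the budget at every order. We instead give the levels near $2^k$ a noise that uses a constant share only at orders near $\sqrt{2^k\log b/\rho}$. Different groups of levels then load different orders, and their costs have a bounded sum at each order. This is what removes the dependence on $T$.

### 4.1 `TiltNoise`: Gaussian Noise with a Barrier

A *layout* consists of:

- a set $U$ of non-root nodes, and a number $s\ge1$ with $|U|\le e^s$;
- a partition of $U$ into *pieces*;
- for each piece $I$, a non-degenerate centered Gaussian density $\gamma_I$ on $\mathbb R^I$ and a threshold $\tau_I>0$.

A *trace* is a non-empty intersection of $U$ with a root-to-leaf path. It is determined by its deepest node, so there are at most $e^s$ traces. Set $\theta=\sqrt{s/\rho}$ and

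$$\Phi_I(z)=s\sum_{v\in I}\frac{\cosh(z_v/\theta)}{\ell(v)^3\cosh(\tau_I/\theta)},\qquad \omega_I=\int\gamma_Ie^{-\Phi_I}.$$

`TiltNoise` *flags* each trace independently with probability $p=e^{-2s}$. It then draws $Z\in\mathbb R^U$ independently on each piece. A piece that meets a flagged trace uses the density $\gamma_I$. Every other piece uses the *tilted* density $\gamma_Ie^{-\Phi_I}/\omega_I$.

Let $\Sigma$ be the covariance of $\prod_I\gamma_I$. With $P$ ranging over traces, define

$$\kappa=\max_P\mathbf 1_P^\top\Sigma^{-1}\mathbf 1_P,\qquad \zeta=\frac1s\max_P\sum_{I:\,I\cap P\ne\emptyset}\log\frac1{\omega_I}.$$

Let $\pi_I$ be the probability under $\gamma_I$ that $\|z\|_\infty>\tau_I$. If $\pi_I\le1/2$, restricting the integral $\omega_I$ to $\|z\|_\infty\le\tau_I$ gives

$$\log(1/\omega_I)\le2\pi_I+s\sum_{v\in I}\ell(v)^{-3}.\tag{1}$$

**Lemma 4 (Tilted noise).** *Suppose $\zeta\le4$.*

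*(a) With probability at least $1-2e^{-s}$, every piece $I$ and node $v\in I$ satisfy $|Z_v|\le\tau_I+\theta\log(12\,\ell(v)^3)$.*

*(b) For every trace $P$, shift $\xi=\pm\mathbf 1_P$ and $t\ge1$,*

$$\mathrm D_{1+t}(Z\,\|\,Z-\xi)\le\begin{cases}\frac32t\kappa+\frac52t\rho\zeta&\text{if }t\le\theta/4,\\[2pt] t\kappa+22\rho\theta&\text{if }t>\theta/4.\end{cases}$$

*Proof.* (a) Some trace is flagged with probability at most $e^{-s}$. Under a tilted density, $\Pr[\Phi_I>6s]\le e^{-6s}/\omega_I\le e^{-2s}$. There are at most $e^s$ pieces, so with probability at least $1-2e^{-s}$ they all have $\Phi_I\le6s$. This implies $\frac12e^{|Z_v|/\theta}\le6\ell(v)^3e^{\tau_I/\theta}$.

(b) By quasi-convexity we may fix the flags of all traces other than $P$. Pieces disjoint from $P$ are then independent of the others and are not shifted, so we discard them.

On the remaining pieces, let $\gamma$ be the product of the Gaussian densities. Let $\Phi$ be the sum of $\Phi_I$ over those that meet no other flagged trace, and let $\omega=\int\gamma e^{-\Phi}\in[e^{-s\zeta},1]$. The noise has density $\gamma g$, where

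$$g=p+(1-p)e^{-\Phi}/\omega.$$

Write $\partial$ for the derivative in direction $\xi$. The properties of $\cosh$ give

$$|\partial\Phi|\le\Phi/\theta,\qquad\partial^2\Phi\le\Phi/\theta^2,\qquad\Phi(z+x\xi)\le e^{|x|/\theta}\Phi(z).\tag{2}$$

*Large orders.* We have $1/(p\omega)\le e^{6s}$, and $xe^{-x}$ decreases for $x\ge1$. Therefore

$$|\partial\log g|\le\min\{1,e^{6s-\Phi}\}\,\Phi/\theta\le6s/\theta.$$

Hence $g(z)/g(z+\xi)\le e^{6s/\theta}$. Also $g\le e^{4s}$. By Lemma 1(2),

$$\int\frac{(\gamma g)(z)^{1+t}}{(\gamma g)(z+\xi)^t}\,dz\le\exp\left(4s+\frac{6st}\theta+\frac{t(1+t)\kappa}2\right).$$

For $t>\theta/4$ the divergence is thus at most $t\kappa+22s/\theta$, and $s/\theta=\rho\theta$.

*Small orders.* Now also fix the flag of $P$. It suffices to treat the density $e^{-f}=\gamma e^{-\Phi}/\omega$, since the flagged case is $\Phi=0$. Let $R(x)=f(z+x\xi)-f(z)-x\,\partial f(z)$. For $|x|\le2t\le\theta/2$, Taylor's theorem and (2) give

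$$R(x)\le\frac{x^2}2\left(\kappa+\frac{5\Phi(z)}{3\theta^2}\right).$$

Consequently

$$\begin{aligned}2t\,[f(z+\xi)-f(z)]&=[f(z)-f(z-2t\xi)]+R(-2t)+2tR(1)\\&\le[f(z)-f(z-2t\xi)]+3t^2\kappa+5t^2\Phi(z)/\theta^2.\end{aligned}$$

For $z\sim e^{-f}$ we have $\mathbb E\,e^{f(z)-f(z-2t\xi)}=1$ and $\mathbb E\,e^\Phi=1/\omega\le e^{s\zeta}$. Apply Cauchy–Schwarz, and then Jensen's inequality with $5t^2/\theta^2\le1$:

$$\mathbb E\,e^{t[f(z+\xi)-f(z)]}\le\left(e^{3t^2\kappa}\,\mathbb E\,e^{5t^2\Phi/\theta^2}\right)^{1/2}\le\exp\left(\tfrac32t^2\kappa+\tfrac52t^2\rho\zeta\right).$$

The left side is $e^{t\mathrm D_{1+t}}$. ∎

We use one layout for each dyadic group of levels down to level $h$, and one more for $S$.

**The Upper Layouts.** For each $k\ge0$ with $2^k\le\min\{h,T\}$, let $U_k$ contain all nodes whose level lies in $[2^k,2^{k+1})$ and is at most $h$. Take $s_k=2^{k+3}\log b$, so that $|U_k|\le e^{s_k}$. The pieces are single nodes, with variance $2^k(k+1)^{3/2}/\rho$ and threshold $2(k+1)\sqrt{2^k/\rho}$.

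Then $\pi_I\le2e^{-2\sqrt{k+1}}<1/2$. A trace has at most $2^k$ nodes, so, using (1),

$$\kappa_k\le\rho(k+1)^{-3/2},\qquad\zeta_k\le e^{-2\sqrt{k+1}}+4^{-k}.\tag{3}$$

**The Lower Layout.** Take $U=S$ and $s=8\log B\ge h$, omitting this layout if $S$ is empty. Decompose the forest $S$ into heavy paths by joining each internal node to a child with the largest subtree in $S$. Leaving a heavy path at least halves the subtree size, so a trace meets at most $1+\log_2|S|\le s$ heavy paths.

For $i\ge0$, *layer* $i$ consists of the levels in $(2^ih,2^{i+1}h]$. Cut it into $h$ *slabs* of $2^i$ consecutive levels. The pieces are the non-empty intersections of heavy paths with slabs. Within layer $i$, a trace meets at most $h+s\le2s$ pieces, and also at most $2^ih$ pieces. It meets each of them in an initial segment.

Number the nodes of a piece in layer $i$ from the top. To define $\gamma_I$, draw an independent $\mathcal N(0,(i+1)^3\theta^2)$ variable for each dyadic subinterval of $\{1,\dots,2^i\}$. Each node receives the sum over the $i+1$ intervals containing it. Singletons are included, so $\gamma_I$ is non-degenerate.

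An initial segment is a disjoint union of at most $i+1$ dyadic intervals. Shifting it by one is achieved by shifting those variables by one. Therefore

$$\kappa\le\sum_{i\ge0}2s\,\frac{i+1}{(i+1)^3\theta^2}\le4\rho.\tag{4}$$

Set $\tau_I=2(i+1)^{5/2}\theta$. Each coordinate has variance $(i+1)^4\theta^2$, so $\pi_I\le2^{i+1}e^{-2(i+1)}\le3^{-(i+1)}$. By (1),

$$\zeta\le\sum_{i\ge0}\left(4\cdot3^{-(i+1)}+\frac{2^ih\cdot2^i}{(2^ih)^3}\right)\le4.\tag{5}$$

### 4.2 `TiltTDA`: TDA with Tilted Noise

The procedure `Estimate` runs `Select` and then draws `TiltNoise` independently for each layout. It returns $\hat q(v)=q(v)+Z_v$ on nodes that belong to a layout, and $\hat q(v)=0$ on all other non-root nodes.

**Lemma 5 (Accuracy of `Estimate`).** *There is a universal constant $C_1$ such that, with probability at least $0.97$, all non-root nodes satisfy $|\hat q(v)-q(v)|\le C_1\alpha_{\ell(v)}$.*

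*Proof.* Lemma 3 covers the nodes outside the layouts and fails with probability at most $0.01$. Lemma 4(a) fails on some upper layout with probability at most $2\sum_k256^{-2^k}<0.01$. It fails on the lower layout with probability at most $2B^{-8}<0.01$. Suppose none of these failures occurs.

At a level $\ell\le h$, the threshold and $\theta\log(12\ell^3)$ are both $O(\sqrt{\ell\log b/\rho}\,\log2\ell)=O(\alpha_\ell)$.

At a level $\ell$ in layer $i$ we have $2^ih<\ell\le2^{i+1}h$ and $\theta=\sqrt{8h\log b/\rho}$. The noise is at most

$$O\big(\theta\,((i+1)^{5/2}+\log h)\big)=O\big(\theta\,(\sqrt{\ell/h}+\log h)\big)=O(\alpha_\ell).\qquad∎$$

The full algorithm repeats `Estimate` until a noisy accuracy test accepts. It then enforces consistency from the root down, using

$$\texttt{IntLS}(x,c)\in\arg\min\Big\{\|y-x\|_2:\ y_i\in\mathbb Z_{\ge0},\ \textstyle\sum_iy_i=c\Big\}.$$

**Algorithm 1: `TiltTDA`** (input: counts $q$, parameter $\rho>0$)

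1. Compute $\hat q\leftarrow\texttt{Estimate}(q)$.
2. Let $X=\max_v\big(|\hat q(v)-q(v)|-C_1\alpha_{\ell(v)}\big)_+$, over non-root nodes.
3. Draw $G\sim\mathcal N(0,1/\rho)$. If $X+G>1/\sqrt\rho$, restart from line 1 with fresh randomness.
4. Set $\bar q(\text{root})=n$.
5. From the root down, assign to the children of each node $u$ the values $\texttt{IntLS}(x,\bar q(u))$, where $x$ lists their estimates $\hat q$. A subtree with value zero is zero throughout and is not expanded.
6. Return $\bar q$.

**Theorem 2 (Privacy of `TiltTDA`).** *For a universal constant $C_0\ge1$, Algorithm 1 is $C_0\rho$-zCDP under bounded privacy.*

*Proof.* First consider `Estimate` under unbounded privacy, at an order $1+t\ge2$. `Select` contributes at most $t\rho$. Once $S$ is fixed, the counts in each layout either do not change or change by $\pm\mathbf 1_P$ for one trace $P$. By Lemma 4(b) and composition, the total divergence is at most

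$$t\rho+\sum_{\text{layouts}}\left(\tfrac32t\kappa+\tfrac52t\rho\zeta\right)+22\rho\sum_{\text{layouts with }\theta<4t}\theta.$$

The first sum is $O(t\rho)$ by (3)–(5). The values of $\theta$ in the upper layouts form a geometric sequence of ratio $\sqrt2$, and there is only one other layout. So the last sum is at most $18t$. Orders below $2$ follow by monotonicity. Thus `Estimate` is $O(\rho)$-zCDP under unbounded privacy, and by Lemma 1(3) also under bounded privacy.

For fixed $\hat q$, a substitution changes $X$ by at most one. Hence the pair formed by $\hat q$ and the outcome of the test is $O(\rho)$-zCDP. By Lemma 5, the test accepts with probability at least $0.97\Pr[G\le1/\sqrt\rho]>1/2$ on every dataset of $n$ users. The accepted estimate has the law of $\hat q$ conditioned on acceptance, so Lemma 2 applies. Lines 4–6 are post-processing. ∎

Running Algorithm 1 with parameter $\rho/C_0$ gives $\rho$-zCDP. This does not increase $h$, so it multiplies $\alpha_\ell$ by at most $\sqrt{C_0}$.

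**Theorem 3 (Utility of `TiltTDA`).** *For every $\rho>0$, the $\rho$-zCDP version of `TiltTDA` returns a non-negative hierarchical tree with root value $n$. For every $\beta\in(0,1)$, with probability at least $1-\beta$, all levels $\ell\in\{1,\dots,T\}$ satisfy*

$$\max_{v\in V_\ell}|\mathrm{err}(v)|\le O\left(\min\left\{n,\ \frac{\sqrt{\ell\log b}+\sqrt{d_\ell\log b}\,\log d_\ell+\sqrt{\log(1/\beta)}}{\sqrt\rho}\right\}\right).$$

*Proof.* By the remark above, it suffices to analyze Algorithm 1 with parameter $\rho$. Let $x=\sqrt{2\log(1/\beta)}$. An estimate with $X>(1+x)/\sqrt\rho$ is accepted only if $G<-x/\sqrt\rho$. Acceptance has probability at least $1/2$, so

$$\Pr\big[X>(1+x)/\sqrt\rho\ \big|\ \text{accept}\big]\le2\Pr[G<-x/\sqrt\rho]\le e^{-x^2/2}=\beta.$$

Otherwise, every estimate on level $\ell$ has error at most $a_\ell=C_1\alpha_\ell+(1+x)/\sqrt\rho$.

Let $E_\ell$ be the maximum error of $\bar q$ on level $\ell$, so that $E_0=0$. Lemma 6 below gives $E_\ell\le\max\{E_{\ell-1},2a_\ell\}$. Since $a_\ell$ is non-decreasing, $E_\ell\le2a_\ell$. Also $E_\ell\le n$, because true and released counts both lie in $[0,n]$. ∎

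**Running Time.** Suppose $\rho\le1$, so that $B\le bn$. With real arithmetic and exact Gaussian and uniform samples, the expected time is polynomial in $n$, $b$ and $T$. The layouts have $O(B^4)$ nodes. Each tilted piece is sampled by rejection from $\gamma_I$, with acceptance probability $\omega_I\ge B^{-32}$. Line 2 only needs nodes where $q$ or $\hat q$ is non-zero, and the expected number of repetitions is at most two. Line 5 expands at most $n$ nodes per level.

### 4.3 `IntLS`: Integer Optimization with Euclidean Distance

The squared objective of `IntLS` is separable and convex. It is minimized by starting from zero and adding $c$ units, each to a coordinate with the smallest $y_i-x_i$. The next lemma shows that the error of the parent and the noise of the children combine by a maximum, whereas the analysis in [6] adds them.

**Lemma 6 (No accumulation).** *Let $q$ be a vector of non-negative integers, let $\|x-q\|_\infty\le a$, and let $y=\texttt{IntLS}(x,c)$. Then*

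$$\|y-q\|_\infty\le\max\Big\{\big|c-\textstyle\sum_iq_i\big|,\ 2a\Big\}.$$

*Proof.* If the differences $y_i-q_i$ are all non-negative or all non-positive, each is bounded in magnitude by their sum. Otherwise take any $i,j$ with $y_i>q_i$ and $y_j<q_j$. Moving one unit from $i$ to $j$ is feasible, so optimality gives $(y_i-x_i)-(y_j-x_j)\le1$. Hence

$$(y_i-q_i)+(q_j-y_j)\le1+2a.$$

Both terms are at least one, so both are at most $2a$. Every non-zero difference occurs in such a pair. ∎

In particular, using `IntLS` with the Gaussian noise of [6] already gives error $O(\sqrt{T(\ell\log b+\log(1/\beta))/\rho})$.

## 5 Lower Bound

In this section the tree is complete and $b$-ary. The mechanism may output arbitrary real numbers.

**Theorem 4 (Optimality of `TiltTDA`).** *Let $0<\rho\le1$, $0<\beta\le1/20$ and $1\le\ell\le T$. Suppose that, on every dataset of $n$ users, a $\rho$-zCDP mechanism has error at most $a$ on all nodes of levels $1,\dots,\ell$ with probability at least $1-\beta$. Then*

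$$a=\Omega\Big(\min\big\{n,\ \alpha_\ell+\sqrt{\log(1/\beta)/\rho}\big\}\Big).$$

If a mechanism meets bounds $a_1\le\dots\le a_T$ simultaneously, the theorem applies to every $a_\ell$. Theorem 3 is therefore optimal at each level among guarantees with hierarchical accuracy.

The factor $\log d_\ell$ comes from the next lemma, proved in Appendix A. It says that a labeling with few distinct values has many paths that can be recognized after their labels are raised by one.

**Lemma 7 (Decoding a path).** *Let $H$ exceed a universal constant and let $K\ge2^H$. Consider a complete $K$-ary tree of depth $H$, with non-root nodes $W$ and $N=K^H$ leaves. For a leaf $u$, let $\mathbf 1_u\in\mathbb Z^W$ be the indicator of its path. There are functions $\psi_u:\mathbb Z^W\to[0,1]$ such that:*

*(a) $\sum_u\psi_u(z)\ge1/2$ whenever $z$ takes at most $\log_2H-2$ distinct values;*

*(b) $\sum_u\psi_u(z-\mathbf 1_u)\le N^{-1/40}$ for every $z$.*

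*Proof of Theorem 4.* We start with a standard packing argument. Put $\Lambda=\log(b^\ell/(3\beta))>2$ and $\Delta=\min\{n,\lfloor\sqrt{\Lambda/(2\rho)}\rfloor\}\ge1$. Let $D^0$ place all users in the subtree of one node of $V_\ell$. For each other $v\in V_\ell$, obtain $D^v$ by moving $\Delta$ users to the subtree of $v$.

If $a<\Delta/2$, the sets of accurate outputs for these datasets are disjoint. So for some $v$, the set $F$ of outputs accurate for $D^v$ has probability at most $2\beta b^{-\ell}$ under $D^0$. Cauchy–Schwarz and Lemma 1(3) give

$$(1-\beta)^2\le\Pr_{D^v}[F]^2\le e^{2\rho\Delta^2}\Pr_{D^0}[F]\le\tfrac23,$$

a contradiction. Since $\Lambda\ge\frac12(\ell\log b+\log(1/\beta))$, we obtain

$$a=\Omega\Big(\min\big\{n,\sqrt{(\ell\log b+\log(1/\beta))/\rho}\big\}\Big).$$

This proves the theorem when $d=d_\ell$ is below any fixed constant. It remains to show $a=\Omega(\sqrt{d\log b/\rho}\,\log d)$ for large $d$. Now set

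$$H=\lfloor\sqrt d/2\rfloor,\qquad K=b^H,\qquad N=K^H,\qquad\Delta=\Big\lfloor\tfrac1{300}\sqrt{\log N/\rho}\Big\rfloor\ge1.$$

Fix a child $r$ of the root. Its descendants on levels $1+iH$, for $0\le i\le H$, form a complete $K$-ary tree of depth $H$. This tree lies within the first $\ell$ levels. Let $W$ be its set of non-root nodes, and let $u$ range over its $N$ leaves.

For $x\in\{0,\dots,N\}^N$, the dataset $D^x$ places $\Delta x_u$ users at a fixed leaf in the subtree of each $u$. The remaining users are placed at a fixed leaf outside the subtree of $r$. There are enough users, because

$$N^2\Delta\le N^3/\sqrt\rho\le b^{3d/4}/\sqrt\rho\le b^{h-1}/\sqrt\rho<n.$$

The counts on $W$ are $\Delta\sigma(x)$, where $\sigma(x)=\sum_ux_u\mathbf 1_u$. Let $Y^x$ be the output on $W$ for input $D^x$, divided by $\Delta$ and rounded to the nearest integers.

Suppose $a\le\Delta(\log_2H-4)/2$. With probability at least $0.95$, the vector $Y^x-\sigma(x)$ takes at most $2a/\Delta+2\le\log_2H-2$ values. For $x$ uniform on $\{1,\dots,N\}^N$, Lemma 7(a) yields

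$$0.475\le\sum_u\mathbb E\,\psi_u\big(Y^x-\sigma(x)\big).\tag{6}$$

Let $e_u$ be the unit vector of $u$. The datasets $D^x$ and $D^{x-e_u}$ are at distance $\Delta$. Lemma 1(3) and (4), with $\delta=N^{-2}$, give $\varepsilon\le\frac1{80}\log N$ for this pair. Since $\sigma(x)=\sigma(x-e_u)+\mathbf 1_u$, the right side of (6) is at most

$$N^{1/80}\sum_u\mathbb E\,\psi_u\big(Y^{x-e_u}-\sigma(x-e_u)-\mathbf 1_u\big)+\frac1N.$$

Let $x'$ be uniform on $\{0,\dots,N\}^N$. For every $u$, the law of $x-e_u$ is pointwise at most $(1+1/N)^N<3$ times the law of $x'$. By Lemma 7(b),

$$0.475\le3N^{1/80}\,\mathbb E\sum_u\psi_u\big(Y^{x'}-\sigma(x')-\mathbf 1_u\big)+\frac1N\le3N^{-1/80}+\frac1N.$$

This is false for large $d$. Hence $a>\Delta(\log_2H-4)/2=\Omega(\sqrt{d\log b/\rho}\,\log d)$. ∎

## 6 Conclusion and Future Directions

For $\rho\le1$ and $\beta\le1/20$, we determined up to a universal constant the best hierarchical accuracy achievable under zCDP on complete trees, in terms of $\ell$, $b$, $n$, $\rho$ and $\beta$. One algorithm attains it at every level, whatever the depth, with non-negative, integer and consistent output.

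The improvement is asymptotic. The constants and the exponent in the running time are large, and we have not run experiments, so Gaussian noise with `IntLS` may be preferable on shallow hierarchies. The lower bound concerns zCDP and does not exclude smaller error under $(\varepsilon,\delta)$-privacy with moderate $\delta$. Tight bounds for individual irregular trees and provable control of false positives are natural next questions.

## A Additional Proofs

*Proof of Lemma 2.* Fix $t>0$ and the output laws $\mu,\nu$ on two neighbors. Put $p=\mu(E)$ and $r=\nu(E)$. If either equals one, so does the other, and there is nothing to prove. Otherwise let

$$x=e^{t(1+t)\rho},\qquad y=e^{t\mathrm D_{1+t}(\mu(\cdot|E)\|\nu(\cdot|E))},\qquad w=p^{1+t}r^{-t},\qquad w'=(1-p)^{1+t}(1-r)^{-t}.$$

Split the integral $\int\mu^{1+t}\nu^{-t}$ over $E$ and its complement. Divergences are non-negative, so $x\ge wy+w'$ and $w+w'\ge1$. Thus $y\le1+(x-1)/w$.

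Privacy in the other direction gives $r^{1+t}p^{-t}\le x$, so $w\ge pr/x\ge1/(4x)$. Therefore $y\le1+4x(x-1)=(2x-1)^2\le x^4$. ∎

*Proof of Lemma 7.* Fix $z$. For a node $v$ on level $i$ and a level $j>i$, let $M(v,j)$ be the set of maximizers of $z$ among the level-$j$ descendants of $v$. Call $v$ *rich* if $|M(v,j)|\ge K^{(j-i)/8}$ for some $j$.

Define a random walk from the root to a leaf. From a rich node it *jumps* to a uniform element of $M(v,j)$, for the least qualifying $j$. From any other internal node it *steps* to a uniform child. The type and length of a move depend only on the current node, so the final leaf determines the trajectory. Let $\psi_u(z)$ be the probability that the walk ends at $u$ and makes at most $3H/4$ steps.

(a) Let $v_0,\dots,v_H$ be the path to the final leaf, and let $F$ be the set of levels from which the walk steps. Call a triple $i<i'\le j$ *bad* if:

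- $i\in F$;
- $|F\cap[i,i')|\ge(j-i)/8+1$;
- the subtree of $v_{i'}$ contains an element of $M(v_i,j)$.

Condition on the walk visiting a non-rich node $v$ on level $i$. Fewer than $K^{(j-i)/8}$ nodes $w$ on level $i'$ have an element of $M(v,j)$ in their subtree. The event $v_{i'}=w$ determines the number $f$ of steps taken from levels in $[i,i')$, and it has probability at most $K^{-f}$. So each triple is bad with probability at most $1/K$. With probability at least $1-H^3/K\ge1/2$, no triple is bad.

Suppose no triple is bad and $|F|>3H/4$. Choose $j\in\{0,\dots,H\}$ maximizing $|F\cap[0,j)|-j/2$. The maximum exceeds $H/4$, and $j\ge|F\cap[0,j)|$, so $|F\cap[0,j)|>H/2$. Maximality also gives $|F\cap[i,j)|\ge(j-i)/2$ for all $i<j$.

For $1\le k\le\lfloor\log_2H\rfloor-1$, let $i_k$ be the $2^k$-th largest element of $F\cap[0,j)$. Then $j-i_k\le2^{k+1}$, and for $k\ge2$,

$$|F\cap[i_k,i_{k-1})|=2^{k-1}\ge2^{k-2}+1\ge(j-i_k)/8+1.$$

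The triple $(i_k,i_{k-1},j)$ is not bad. Hence the maximum of $z$ on level $j$ below $v_{i_k}$ is strictly larger than the maximum below $v_{i_{k-1}}$. So $z$ takes at least $\lfloor\log_2H\rfloor-1>\log_2H-2$ values. Under the hypothesis of (a), the absence of bad triples therefore forces $|F|\le3H/4$, which proves (a).

(b) The *signature* of a trajectory lists its moves, recording the child index of each step and the length of each jump. Fix $z$, and consider a leaf $u$ with $\psi_u(z-\mathbf 1_u)>0$, together with its trajectory under the labeling $z-\mathbf 1_u$.

A jump from $v$ to level $j$ lands on a maximizer of $z-\mathbf 1_u$ that lies on the path to $u$. That node is the *unique* maximizer of $z$ among the level-$j$ descendants of $v$. Thus $z$ and the signature determine $u$, and each signature accounts for at most one term of the sum in (b).

A trajectory with $f\le3H/4$ steps has probability at most $K^{-f}K^{-(H-f)/8}\le K^{-f}K^{-H/32}$. Each level is a step, the start of a jump, or the continuation of a jump, so there are at most $3^H$ patterns of moves. A pattern with $f$ steps has $K^f$ signatures. Hence

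$$\sum_u\psi_u(z-\mathbf 1_u)\le3^HK^{-H/32}\le N^{-1/40}$$

once $K\ge3^{160}$, which holds for large $H$. ∎
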